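# Markov Switching Component GARCH Models: Stability and the Sharp Factor by Which the True Forecast Can Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volatility models are ranked by the loss that their forecasts accumulate against squared returns. We ask by what factor the loss of the true conditional variance can exceed that of a rival forecast, with probability tending to one, on data generated by the model itself. We treat Gaussian Markov switching component GARCH models with positive transition probabilities, positive large-shock ARCH coefficients, lagged-variance coefficients below one, and a large-shock recursion that contracts in some positive moment. Let $\rho$ be the spectral radius governing the second moment in that recursion. For squared error, the supremum of the factor over models with $\rho\le\varrho$ is exactly $1+\varrho^2$ when $0<\varrho\le1$, and it is infinite when $\varrho>1$. For the homogeneous robust loss of degree $d\in(1,2]$ the same holds with $1+(d-1)\varrho^d$. Two regimes and a constant rival suffice to approach these values. For degrees $0\le d\le1$, which include QLIKE, the factor is one whenever $\rho<1$.

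*Keywords:* GARCH models, Markov switching, Stability, Forecast comparison, Robust loss functions, Heavy tails, Martingale inequalities.

*Mathematics Subject Classification:* 62M20, 62M10, 60J05, 60G42.

## 1 Introduction

The ARCH and GARCH models of Engle [14] and Bollerslev [9] have been extended in many directions in the hope of better volatility forecasts. Component models combine several variance recursions, with fixed weights in Ding and Granger [13] and time varying weights in Bauwens and Storti [6]. Markov switching models let a hidden chain select the recursion; see Hamilton and Susmel [18], Haas, Mittnik and Paolella [17], and Abramson and Cohen [2]. Alemohammad, Rezakhah and Alizadeh [3] joined the two classes in the MS-CGARCH model. They studied its stability through a spectral radius, and supported the model by comparing its forecast errors for squared returns with those of a simpler model.

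Such comparisons presume that the true conditional variance would win. Hansen and Lunde [19] and Patton [23] identified the losses, called robust, for which it has the smallest expected loss. Under integrability conditions the conclusion passes to long samples (Algoet [4]). For squared error these conditions call for a fourth moment of returns, which fitted models often lack, as already remarked in [18].

Less is known without that moment. Sample autocorrelations of squared GARCH returns have random limits (Mikosch and Stărică [22]). Frederiksen, Matsui and Pedersen [15] derive nonstandard limits for tests of predictive ability, also treating loss differentials without a mean. Wang, An and Zhu [24] study wrong rankings caused by noisy proxies. Two precedents for the effect studied here are the peso problem [21] and the noncausal Cauchy autoregression of Gouriéroux and Zakoïan [16], whose sample autocorrelation does not estimate the slope of its conditional mean. These works do not determine how far the true forecast can be outperformed.

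In this paper we determine it for the MS-CGARCH model, under assumptions (A1) and (A2) of Section 2. Let $R_d$ be the supremum of the numbers $r$ for which some forecast has, with probability tending to one, at most $1/r$ times the sample loss of the true conditional variance. The loss is the robust loss of degree $d$, and all forecasts based on past returns compete. Let $\rho$ be the Abramson–Cohen spectral radius of the large-shock components. We prove that, for $1<d\le2$,

$$
\sup_{\text{models with }\rho\le\varrho}R_d=
\begin{cases}1+(d-1)\varrho^{\,d},&0<\varrho\le1,\\ \infty,&\varrho>1.\end{cases}
$$

Thus there are models with bounded variance in which the true conditional variance has, with probability tending to one, at least $2-\delta$ times the squared error of a constant forecast, for any given $\delta>0$. In no stable model can any rival secure a factor above two. Immediately beyond the stability boundary there is no bound. For $0\le d\le1$ and $\rho<1$ we show that $R_d=1$. In the stable region the effect requires dependence between the hidden regimes: it is absent for a single regime and for independent regimes.

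The proof identifies $R_d$, in the heavy-tailed case, with the best constant in an inequality for finite trees. The passage from that inequality to a forecast is Burkholder's method [11]; see [7] and [1] for its pathwise and minimax forms. The stability estimates use Kesten's eigenfunctions [20] as drift functions, in the spirit of Cline and Pu [12].

Section 2 defines the model and the comparison. Section 3 establishes the properties of the model that we need. Section 4 gives the formula for $R_d$, and Section 5 proves the sharp bound. Section 6 treats particular models, including those estimated in [3], and Section 7 concludes.

## 2 The Model and the Comparison of Forecasts

Let $\{\varepsilon_t\}$ be iid standard normal variables. Let $\{Z_t\}_{t\ge0}$ be an independent Markov chain on $\{1,\dots,K\}$, with transition probabilities $p_{ij}$ and any initial law. The MS-CGARCH model is

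$$
y_t=\varepsilon_t\sqrt{H_{t,Z_t}},\qquad X_t=y_t^2,
$$

$$
H_{t+1,j}=w_j(y_t)(a_{0j}+a_{1j}X_t+a_{2j}H_{t,j})+(1-w_j(y_t))(b_{0j}+b_{1j}X_t+b_{2j}H_{t,j}),
$$

where $w_j(y)=\tanh(\gamma_j|y|/2)$ and $H_1$ is a fixed positive vector. Equal components give the MS-GARCH model of [17]. We assume:

**(A1)** For all $i,j$: $\;p_{ij},a_{0j},b_{0j},a_{1j},\gamma_j>0$, $\;b_{1j}\ge0$, and $0\le a_{2j},b_{2j}<1$.

The first component takes over after large shocks. Write $\alpha_j=a_{1j}$, $\beta_j=a_{2j}$, $\mathbf B=\operatorname{diag}(\beta_j)$, and

$$
\mathbf A_t=\mathbf B+\varepsilon_t^2\,\alpha\,\mathbf e_{Z_t}',\qquad
\rho(s)=\lim_{n\to\infty}\big(E\|\mathbf A_n\cdots\mathbf A_1\|^s\big)^{1/n},
$$

where $\mathbf e_j$ is the $j$th unit vector. The proof of Lemma 3.1 shows that the limit exists. We also assume:

**(A2)** $\rho(s)<1$ for some $s>0$.

**Every model in this paper satisfies (A1) and (A2).** The function $\log\rho(s)$ is convex and vanishes at $0$, and

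$$
\rho(s)\ge p_{jj}E(\beta_j+\alpha_j\varepsilon_1^2)^s.\tag{2.1}
$$

The right side tends to infinity with $s$. So there is a unique $\kappa>0$ with $\rho(\kappa)=1$, and $\rho(s)<1$ exactly on $(0,\kappa)$. If all $\beta_j$ equal $\beta$, then $\alpha$ is a positive eigenvector of each $\mathbf A_t$, and

$$
\rho(s)=\text{spectral radius of }\big(p_{ij}E(\beta+\alpha_j\varepsilon_1^2)^s\big)_{i,j}.\tag{2.2}
$$

Put $\rho=\rho(1)$. It is the spectral radius of the $K^2\times K^2$ matrix with $(k,j)$ block $p_{jk}(\mathbf B+\alpha\mathbf e_j')$. We call the model *stable* if $\rho<1$, that is, if $\kappa>1$. Then $\sup_tEy_t^2<\infty$ by Lemma 3.1(c). The matrix $\mathbf C$ of [3] is similar to this block matrix with $\alpha$ replaced by a vector at least as large. The stability condition of [3] therefore implies $\rho<1$.

Let $\mathcal I_t=\sigma(y_1,\dots,y_t)$ and $\pi_{t,j}=P(Z_t=j\mid\mathcal I_{t-1})$. A *forecast* is a sequence of $\mathcal I_{t-1}$-measurable variables $G_t\ge0$. The true forecast is

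$$
V_t=E(X_t\mid\mathcal I_{t-1})=\pi_t'H_t .
$$

For $d\ge0$, the homogeneous robust loss of degree $d$ [23] and the sample loss are

$$
L(x,g)=\int_x^g(u-x)u^{d-2}\,du,\qquad \Lambda_n(G)=\sum_{t=1}^nL(X_t,G_t).
$$

Degree $2$ gives half the squared error, and degree $0$ gives QLIKE. For $d>1$,

$$
d(d-1)L(x,g)=x^d-dxg^{d-1}+(d-1)g^d .\tag{2.3}
$$

If $x$ is random with mean $\mu$, then

$$
EL(x,g)=EL(x,\mu)+L(\mu,g).\tag{2.4}
$$

The *loss factor* of the model is

$$
R_d=\sup\big\{r\ge1:\ P\big(\Lambda_n(V)\ge r\Lambda_n(G)\big)\to1\text{ for some forecast }G\big\}.
$$

We write $|h|=\max_j|h_j|$, $\underline h=\min_jh_j$, $p_*=\min p_{ij}$ and $\omega=\min_j\{a_{0j},b_{0j},H_{1,j}\}$. Thus $\underline H_t\ge\omega$ and $p_*|H_t|\le V_t\le|H_t|$. Positive constants $c,C$ may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$.

## 3 Statistical Properties of the Model

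### 3.1 Forecasting

We shall compare the true forecast with a scale-free version of it. A *state* is a pair $\xi=(h,\pi)$, where $h\in(0,\infty)^K$ and $\pi$ is a probability vector with entries at least $p_*$. Its forecast is $v=\pi'h$. An input $x>0$ moves it to

$$
\Theta(\xi,x)=(\mathbf Bh+\alpha x,\ \pi^+),\qquad
\pi_k^+=\frac{\sum_j\pi_j\ell_jp_{jk}}{\sum_j\pi_j\ell_j},\qquad \ell_j=h_j^{-1/2}e^{-x/(2h_j)}.
$$

The true probabilities $\pi_t$ obey the same forward recursion, with $h=H_t$ and $x=X_t$. Multiplying $h$ and $x$ by a common factor leaves $\pi^+$ unchanged.

Let $D(\pi,\tilde\pi)=\max_{j,k}\log\{\pi_j\tilde\pi_k/(\tilde\pi_j\pi_k)\}$ be Hilbert's metric. It is bounded on our probability vectors. A matrix with positive entries is a strict contraction for $D$ (Birkhoff [8]; see [5] for its use in filtering). Hence, for some $\vartheta<1$, any two updates satisfy

$$
D(\pi^+,\tilde\pi^+)\le\vartheta\Big(D(\pi,\tilde\pi)+2\max_j|\log(\ell_j/\tilde\ell_j)|\Big).\tag{3.1}
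$$

**Remark 3.1.** Consider the map that applies $\Theta(\cdot,2)$ and then halves $h$. It sends $h$ to $\mathbf Bh/2+\alpha$. By (3.1) it has a unique fixed point $\xi^*$, with $h_j^*=\alpha_j/(1-\beta_j/2)$, and its iterates converge to $\xi^*$ uniformly over $|h|\le1$. So, for large $m$, the inputs $2,4,\dots,2^m$ bring every such state close to $\xi^*$, once $h$ is divided by $2^m$.

Define $\bar\xi_t=(\bar H_t,\bar\pi_t)$ by $\bar\xi_1=\xi^*$ and $\bar\xi_{t+1}=\Theta(\bar\xi_t,X_t)$. Put $\bar V_t=\bar\pi_t'\bar H_t$.

### 3.2 Stability

The pair $(H_t,Z_{t-1})$ is a Markov chain, whose transition operator we denote by $\mathcal P$. Put $Q_t=H_{t+1}-\mathbf BH_t-\alpha X_t$ and $\bar\beta=\max_j\{a_{2j},b_{2j}\}<1$. Since $1-w_j(y)\le2e^{-\gamma_j|y|}$,

$$
\underline H_{t+1}\ge c(1+X_t),\qquad |H_{t+1}|\le\bar\beta|H_t|+C(1+X_t),\qquad |Q_t|\le C\big(1+e^{-c|y_t|}|H_t|\big).\tag{3.2}
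$$

**Lemma 3.1.** *There are $C<\infty$ and $\eta\in(0,1/2)$ such that the following hold for every initial value $(h,i)$ with $\underline h\ge\omega$, every $n\ge1$ and every $x>0$.*

*(a) $E\,\#\{t\le n:|H_t|>x\}\le C(|h|^\kappa+n)x^{-\kappa}$.*

*(b) The time $\tau_x=\min\{t\ge1:|H_t|>x\}$ satisfies $E\tau_x\le C(1+x^\kappa)$.*

*(c) $\sup_tE|H_t|^s<\infty$ for $0<s<\kappa$, and $\sup_tE(|H_t|^s\underline H_t^{-\eta})<\infty$ for $\kappa\le s<\kappa+\eta$.*

**Proof.** *Eigenfunctions.* Fix $s>0$. Let $\mathbb S$ be the unit simplex and $\mathbf A^{(j)}=\mathbf B+\varepsilon^2\alpha\mathbf e_j'$, with $\varepsilon$ standard normal. For a probability measure $\nu$ on $\mathbb S\times\{1,\dots,K\}$, define $\tilde\nu$ by

$$
\int\psi\,d\tilde\nu=\sum_{i,j}p_{ij}\int E\Big[\|u'\mathbf A^{(j)}\|_1^s\;\psi\Big(\frac{u'\mathbf A^{(j)}}{\|u'\mathbf A^{(j)}\|_1},i\Big)\Big]\nu(du,j).
$$

For $u\in\mathbb S$ and $h\ge0$ we have $u'\mathbf A^{(j)}h\ge\underline\alpha\,\varepsilon^2h_j$. So the mass of $\tilde\nu$ is bounded below, and the normalized map is weakly continuous. The Schauder–Tychonoff theorem gives $\nu$ and $\lambda>0$ with $\tilde\nu=\lambda\nu$. Then $f_s(h,i)=\int(u'h)^s\nu(du,i)$ satisfies

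$$
\lambda f_s(h,i)=\sum_jp_{ij}Ef_s(\mathbf A^{(j)}h,j)\ge c\sum_jh_j^s\,\nu(\mathbb S\times\{j\}).
$$

Taking $h=(1,\dots,1)'$ shows that each $\nu(\mathbb S\times\{i\})$ is positive. Hence $f_s\asymp|h|^s$, and iteration gives $\lambda=\rho(s)$.

*Drift inequalities.* Let $\varphi_s(h)=|h|^s\underline h^{-\eta}$ and $s_1=\min(s,1)$. The definition of $f_s$ gives

$$
|f_s(h,i)-f_s(\tilde h,i)|\le C|h-\tilde h|^{s_1}(|h|+|\tilde h|)^{s-s_1}.
$$

By (3.2), for $\eta\le\min(s,1/2)$,

$$
|\mathcal Pf_s-\rho(s)f_s|\le C|h|^sE\Big[(1+\varepsilon^2)^s\big(\underline h^{-1}+e^{-c|\varepsilon|\sqrt{\underline h}}\big)^{s_1}\Big]\le C\varphi_s.\tag{3.3}
$$

Fix $\tilde\beta\in(\bar\beta,1)$. Then $|H_{t+1}|^s\le\tilde\beta^s|H_t|^s+C(1+X_t)^s$. We divide by $\underline H_{t+1}^\eta$, using $\underline H_{t+1}\ge c\varepsilon_t^2\underline H_t$ in the first term and $\underline H_{t+1}\ge c(1+X_t)$ in the second. For all sufficiently small $\eta<\min(\kappa,1)/2$ and all $s\ge\kappa$ we obtain

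$$
\mathcal P\varphi_s\le\lambda_0\varphi_s+C|h|^{s-\eta},\qquad \lambda_0=\tilde\beta^\kappa E(c\varepsilon^2)^{-\eta}<1.\tag{3.4}
$$

Put $\Phi=\varphi_\kappa+C_1f_{\kappa-\eta}$, so that $\Phi\asymp\varphi_\kappa\ge|h|^{\kappa-\eta}$. We have $\rho(\kappa-\eta)<1$ and $\varphi_{\kappa-\eta}=|h|^{-\eta}\varphi_\kappa$. So for large $C_1$, (3.3) and (3.4) give $\lambda_1<1$ and $x_0$ with

$$
\mathcal P\Phi\le\lambda_1\Phi\quad\text{on }\{|h|>x_0\}.
$$

On the complement $\mathcal P\Phi$ is bounded. Thus $\sup_tE|H_t|^{\kappa-\eta}<\infty$. As $\eta$ can be arbitrarily small, the first part of (c) follows. We now fix $\eta$, and (3.4) gives the second part.

Put $F^\pm=f_\kappa\pm C_2\Phi$, and note that $F^+\asymp|h|^\kappa$. For large $C_2$, (3.3) gives

$$
\mathcal PF^+\le F^+,\qquad \mathcal PF^-\ge F^-+c\qquad\text{on }\{|h|>x_0\}.
$$

*Proof of (a).* We may suppose that $x$ is large. Let $F_x=\min(F^+,x^\eta\Phi)$. If $\underline h\ge C_3x$ with $C_3$ large, then $F_x=x^\eta\Phi\ge cx^\kappa$. Therefore

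$$
\mathcal PF_x\le F_x+C-cx^\kappa\,1\{\underline h\ge C_3x\}
$$

everywhere. Summing over time gives the bound in (a) for the number of $t\le n+1$ with $\underline H_t\ge C_3x$. Given the past, $X_t\ge|H_t|$ has probability at least $p_*P(\varepsilon^2\ge1)$, and on this event $\underline H_{t+1}\ge c|H_t|$. Rescaling $x$ proves (a).

*Proof of (b).* Choose $b\ge0$ with $F^-\le b$ on $\{|h|\le x_0\}$, and put $\Psi=(F^--b)_+\le C|h|^\kappa$. Where $\Psi>0$ we have $\mathcal P\Psi\ge\Psi+c$. Also $\Psi\ge1$ when $\underline h$ is large, and $\underline H_{t+1}\ge c\omega\varepsilon_t^2$. So $\mathcal P\Psi\ge\Psi+c$ holds everywhere, and

$$
c\,E(\tau_x\wedge n-1)\le E|H_{\tau_x\wedge n}|^\kappa .
$$

We may suppose $|h|\le x$, and it remains to bound the overshoot. If $|H_t|\le x$, then $cX_t\le|H_{t+1}|\le C(x+X_t)$. Moreover $E(|\varepsilon|^{2\kappa}\mid\varepsilon^2>u)\le Cu^\kappa$ for $u\ge1$. Splitting according to whether $cX_t>x$, we find, conditionally on the past,

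$$
E\big(|H_{t+1}|^\kappa;\,|H_{t+1}|>x\big)\le Cx^\kappa P(|H_{t+1}|>x).
$$

Hence $E|H_{\tau_x\wedge n}|^\kappa\le Cx^\kappa$, which proves (b). ∎

Put $\sigma_n=n^{1/\kappa}$. For $d>\kappa$ and $z>0$, integration of (a) gives

$$
E\sum_{t\le n}|H_t|^d\,1\{|H_t|\le z\}\le C(|h|^\kappa+n)z^{d-\kappa}.\tag{3.5}
$$

Since $X_t\le\varepsilon_t^2|H_t|$, Markov's inequality and (a) then give

$$
P\Big(\sum_{t\le n}(X_t^d+|H_t|^d)>z^d\Big)\le C(|h|^\kappa+n)z^{-\kappa}.\tag{3.6}
$$

For $d>1$ this controls $\Lambda_n(V)$, because $L(X_t,V_t)\le C(X_t^d+|H_t|^d)$.

**Lemma 3.2.** *Let $d>\max(1,\kappa)$. Then $\sigma_n^d=O_P(\Lambda_n(V))$ and $|\bar H_{n+1}|=o_P(\sigma_n)$. For all constants $\theta,g\ge0$,*

$$
\Lambda_n(\theta V+g)=\Lambda_n(\theta\bar V)+o_P(\sigma_n^d).\tag{3.7}
$$

**Proof.** By Lemma 3.1(b), the $k$th time at which $|H_t|>\delta\sigma_n$ has mean at most $Ck(1+\delta^\kappa n)$. At each such time, $X_t\ge2V_t$ with conditional probability at least $c$. Thus

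$$
P\big(\Lambda_n(V)<c\delta^d\sigma_n^d\big)\le(1-c)^k+Ck(\delta^\kappa+1/n),
$$

which proves the first claim.

Choose $s$ with $\kappa<s<\min(d,\kappa+\eta)$. By (3.2) and Lemma 3.1(c),

$$
E|Q_t|^s\le C\big(1+E(|H_t|^s\underline H_t^{-1/2})\big)\le C .
$$

So the $\ell^s$ norm of $(Q_t)_{t\le n}$, and hence its $\ell^d$ norm, is $O_P(n^{1/s})$. Now $H_{t+1}-\bar H_{t+1}=\mathbf B(H_t-\bar H_t)+Q_t$. By Minkowski's inequality there is $\zeta\in(0,1/4)$ such that, with probability tending to one,

$$
\Big(\sum_{t\le n+1}|H_t-\bar H_t|^d\Big)^{1/d}\le\sigma_n^{1-4\zeta}.\tag{3.8}
$$

As $H_{n+1}$ is tight, the second claim follows.

Next fix $\delta>0$ and an integer $m$. With probability tending to one, $\varepsilon_t^2\le3\log n$ and $X_t\le\sigma_n^{1+\zeta}$ for all $t\le n$. For large $n$, the inequality $|H_t|>\delta\sigma_n$ then forces $t>m$ and

$$
|H_u|\ge\sigma_n(\log n)^{-m-1}\qquad(t-m\le u<t).
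$$

Choose $s'\in(\kappa+\eta(1-\zeta),\kappa+\eta)$. By Lemma 3.1(c), the expected number of $u\le n$ that satisfy this lower bound and have $\underline H_u\le\sigma_n^{1-\zeta}$ is at most

$$
C(\log n)^{s'(m+1)}\sigma_n^{\kappa+\eta(1-\zeta)-s'}\to0 .
$$

We may therefore assume $\underline H_u>\sigma_n^{1-\zeta}$ at these $m$ times. By (3.8), the values of $\log\ell_j$ used by the two filters then differ by at most $C\sigma_n^{-\zeta}$. So (3.1) gives $D(\pi_t,\bar\pi_t)\le C\vartheta^m+C\sigma_n^{-\zeta}$. Since $m$ is arbitrary,

$$
\max\{|\pi_t-\bar\pi_t|:\ t\le n,\ |H_t|>\delta\sigma_n\}\to0\quad\text{in probability}.
$$

We apply (3.6) to these times and (3.5) to the others, and let $\delta\to0$. Together with (3.8) this yields $\sum_{t\le n}|V_t-\bar V_t|^d=o_P(\sigma_n^d)$.

Finally, $L$ is continuous and homogeneous on $[0,\infty)^2$. For every $\delta>0$, therefore,

$$
|L(x,v)-L(x,\tilde v)|\le\delta(x^d+v^d)+C_\delta|v-\tilde v|^d .
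$$

Now (3.7) follows from (3.6) and $n=o(\sigma_n^d)$. ∎

## 4 A Formula for the Loss Factor

A *scenario* is a finite rooted tree, with positive numbers on its edges and a probability law on the edges leaving each internal node. A random path from the root to a leaf produces inputs $x_1,\dots,x_T$, where $T=0$ is allowed. Let $\mu_t$ be the mean of $x_t$ at the node just reached. Starting from a state $\xi_1$, put $\xi_{t+1}=\Theta(\xi_t,x_t)$, and let $h_t$ and $v_t$ be the variance vector and the forecast of $\xi_t$. The probabilities in a scenario need not be related to the model.

For $r\ge1$ we consider the inequality

$$
r\,E\sum_{t\le T}L(x_t,\mu_t)\le E\sum_{t\le T}L(x_t,v_t)+A\big(1+E|h_{T+1}|^d\big).\tag{4.1}
$$

Call $r$ *feasible* if there is $A<\infty$ for which (4.1) holds for all scenarios started from $\xi^*$. By (2.4), $r=1$ is feasible.

**Theorem 4.1.** *Let $d>\max(1,\kappa)$. Then $R_d$ is the supremum of the feasible numbers. More precisely:*

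*(i) If $r$ is feasible, there is a forecast $G_t=g(\bar\xi_t)$ with $r\Lambda_n(G)\le(1+o_P(1))\Lambda_n(V)$.*

*(ii) If $r$ is not feasible, then $\limsup_{n}\sup_GP\big(\Lambda_n(V)\ge r\Lambda_n(G)\big)<1$.*

*In particular, $R_d$ depends only on $(a_{1j})$, $(a_{2j})$ and $(p_{ij})$.*

**Proof.** Call

$$
\sum_{t\le T}\{rL(x_t,\mu_t)-L(x_t,v_t)\}-A|h_{T+1}|^d
$$

the payoff of a path.

(i) Let $W(\xi)$ be the supremum of the expected payoff over scenarios started from $\xi$. It is lower semicontinuous, $W(\xi)\ge-A|h|^d$, and $W(\xi^*)\le A$. Attaching scenarios to the leaves of a one-step tree shows that

$$
E\big[rL(x,\mu)-L(x,v)+W(\Theta(\xi,x))\big]\le W(\xi)\tag{4.2}
$$

for every finitely supported law of $x$ with mean $\mu$. In particular, $W$ is finite at all states reachable from $\xi^*$. At such a state put

$$
I_x=\{g\ge0:\ rL(x,g)-L(x,v)+W(\Theta(\xi,x))\le W(\xi)\}.
$$

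This is a compact interval, and it contains $x$ by (4.2) for a point mass. If $I_x$ and $I_{\tilde x}$ were disjoint, we could choose $\mu$ strictly between them. The law on $\{x,\tilde x\}$ with mean $\mu$ would then violate (4.2). So the intervals meet pairwise, and therefore have a common point.

Let $g(\xi)$ be the least common point. If $W(\xi)$ is replaced by a free real variable, the conditions defining the $I_x$ describe a closed set, and the least common point is lower semicontinuous. Hence $g$ is Borel. Summing the defining inequalities along the data gives

$$
r\Lambda_n(G)\le\Lambda_n(\bar V)+A+A|\bar H_{n+1}|^d,
$$

and Lemma 3.2 finishes the proof of (i).

(ii) We show that, with probability bounded below, one episode of large returns follows a scenario and outweighs the rest of the sample.

Let $\tau$ be the first $t$ with $|H_t|>\delta\sigma_n$. By Lemma 3.1(b) and (3.6), we can fix $\delta$ and $C_0$ so that

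$$
\mathcal E=\{\tau\le n/2,\ \Lambda_{\tau-1}(V)\le C_0(\delta\sigma_n)^d\}
$$

has probability at least $1/2$ for large $n$. This event is decided before $y_\tau$ is drawn. Let $A$ be a constant to be fixed below, and take a scenario that violates (4.1).

We prescribe targets for $X_\tau,X_{\tau+1},\dots$. A target is *hit* if the ratio of the observation to it lies in $[1-\zeta,1+\zeta]$, where $\zeta<1/2$. The first $m$ targets are $2|H_\tau|,4|H_\tau|,\dots,S$, with $S=2^m|H_\tau|$. The remaining targets are $Sx_1,\dots,Sx_T$, for a path of the scenario chosen as follows.

At step $t$ of the scenario, let $g_t$ be the rival's current forecast divided by $S$, truncated at twice the largest label of the tree. When the target is hit, truncation can only lower the rival's loss. By (2.4), $EL(x_t,g_t)\ge EL(x_t,\mu_t)$ under the law at the current node. So there is an edge for which $rL(x_t,g_t)-L(x_t,v_t)$, plus the expected remaining payoff at its endpoint, is at least the expected remaining payoff at the current node. We choose the first such edge. Summation gives

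$$
\sum_{t\le T}\{rL(x_t,g_t)-L(x_t,v_t)\}>A\big(1+|h_{T+1}|^d\big).\tag{4.3}
$$

While the targets are hit, (3.2) gives $Q_t=O(1)$, whereas $|H_\tau|\to\infty$. After the first hit the rescaled states lie in a compact set, on which $\Theta$ is uniformly continuous. By Remark 3.1 we can choose $m$ large, then $\zeta$ small, then $n$ large, so that the rescaled true states are as close as we wish to those of the scenario. In particular, over these $T$ steps, $r$ times the rival's loss minus the true forecast's loss is at least $S^d$ times the left side of (4.3), less $S^d$.

Each target is known before the observation is drawn. Its ratio to the current $|H_t|$ lies in a fixed compact subset of $(0,\infty)$. The regime with the largest variance is selected with conditional probability at least $p_*$. Hence all targets are hit with conditional probability at least some $c_0>0$, independent of $n$ and $G$.

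On this event and $\mathcal E$, we bound the loss of $V$ at all other times. Before $\tau$ it is at most $C_0S^d$. During the $m$ doubling steps it is at most $CS^d$, by (3.2) and a geometric sum. After the scenario it is at most $CS^d(1+|h_{T+1}|^d)$ with conditional probability at least $1/2$, by (3.6) and the Markov property. The total is then at most $C_*S^d(1+|h_{T+1}|^d)$, where $C_*$ does not depend on $A$, on $m$, or on the scenario.

Fix $A=C_*+2$. Then (4.3) gives $r\Lambda_n(G)>\Lambda_n(V)$ with probability at least $c_0/4$. ∎

## 5 The Sharp Bound

### 5.1 Losses of low degree

We first treat the degrees for which no single episode dominates the sample.

**Proposition 5.1.** *Let $\rho<1$ and $0\le d\le\kappa$. Every forecast satisfies $\Lambda_n(G)\ge(1-o_P(1))\Lambda_n(V)$. Hence $R_d=1$.*

**Proof.** Put $s=d$ if $d>1$, and otherwise choose $s\in(1,\kappa)$. Let $\Sigma_n=\sum_{t\le n}V_t^s$, so that $\Sigma_n\ge cn$.

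We claim that a martingale whose increments have conditional variances at most $CV_t^{2s}$ is $o_P(\Sigma_n)$. If $s<\kappa$, Lemma 3.1 gives $\Sigma_n=O_P(n)$ and $\max_{t\le n}V_t^s=o_P(n)$. The conditional variances then add up to $o_P(n^2)$, and the martingale is $o_P(n)$. If $s=\kappa$, they add up to $O_P(n^2)$ by (3.6), and the martingale is $O_P(n)$. In that case $\Sigma_n/n\to\infty$ almost surely. Indeed, by Lemma 3.1(b) the times with $|H_t|>2^k$ have lower frequency at least $c2^{-k\kappa}$, and $|h|^\kappa\ge c\sum_{k\ge0}2^{k\kappa}1\{|h|>2^k\}$. This proves the claim.

Write $L_t=L(X_t,V_t)$. We have $\omega\varepsilon_t^2\le X_t\le V_t\varepsilon_t^2/p_*$. For $d\le1$ we also have $L(z,1)\le C(1+z^2+|\log z|)$. It follows that $E(L_t^2\mid\mathcal I_{t-1})\le CV_t^{2s}$. Considering the event $X_t\ge2V_t$ gives $E(L_t\mid\mathcal I_{t-1})\ge cV_t^d$. By the claim, $\Lambda_n(V)\ge c\sum_{t\le n}V_t^d-o_P(\Sigma_n)$. In both cases for $s$, this yields $\Sigma_n=O_P(\Lambda_n(V))$.

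For $M>1$ let $J_t=[V_t/M,MV_t]$ if $d\le1$, and $J_t=[0,MV_t]$ if $d>1$. Let $\tilde G_t$ be the point of $J_t$ nearest to $G_t$. Since $L(x,g)$ increases as $g$ moves away from $x$,

$$
L(X_t,\tilde G_t)\le L(X_t,G_t)+L_t1\{X_t\notin J_t\}.
$$

Put $k_t=\int_{V_t}^{\tilde G_t}u^{d-2}du$, so that $|k_t|\le C_MV_t^{d-1}$. The identity $L_t-L(X_t,\tilde G_t)=k_t(X_t-V_t)-L(V_t,\tilde G_t)$ gives

$$
\Lambda_n(V)-\Lambda_n(G)\le\sum_{t\le n}\big[k_t(X_t-V_t)+L_t1\{X_t\notin J_t\}\big].
$$

Given $\mathcal I_{t-1}$, the events $X_t>MV_t$ and $X_t<V_t/M$ have probabilities at most $1/M$ and $C\min\{1,(V_t/M)^{1/2}\}$. The second event matters only when $d\le1<s$. By the Cauchy–Schwarz inequality, each summand therefore has conditional mean at most $\delta_MV_t^s$, where $\delta_M\to0$ as $M\to\infty$. By the claim, the sum is at most $\delta_M\Sigma_n+o_P(\Sigma_n)$. Let $M\to\infty$. ∎

### 5.2 Losses of degree between one and two

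Stability controls a first moment of the volatility, while (4.1) involves its $d$th moment. We pass from one to the other by lowering the weight $p$ of one atom of a two-point law to about $p^d$. The next lemma bounds the resulting bias.

**Lemma 5.1.** *Let $1<d\le2$, $0<p<1$, $p^d\le q\le p$ and $z_0,z_1>0$. Put $v=(1-p)z_0+pz_1$. Let $x$ equal $z_1$ with probability $q$ and $z_0$ otherwise, and put $\mu=Ex$. Then*

$$
L(\mu,v)\le(d-1)\frac{p^d}{q}\,EL(x,\mu).
$$

**Proof.** Put $\psi(s)=(z_1-z_0)^2((1-s)z_0+sz_1)^{d-2}$. Then

$$
L(\mu,v)=\int_q^p(s-q)\psi(s)\,ds,\qquad EL(x,\mu)\ge qL(z_1,\mu)=q\int_q^1(1-s)\psi(s)\,ds .
$$

Let $b=1+(d-1)p^d$ and $u=dp^{d-1}/b$. The weighted inequality between arithmetic and geometric means gives $u\le1$. Since $q\ge p^d$,

$$
(s-q)-(d-1)p^d(1-s)\le b(s-up).
$$

It is therefore enough to show that

$$
b\int_{up}^p(s-up)\psi(s)\,ds\le(d-1)p^d\int_p^1(1-s)\psi(s)\,ds .
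$$

As $d\le2$, the ratio $\psi(s)/s^{d-2}$ is nondecreasing. So it suffices to treat $\psi(s)=s^{d-2}$. By (2.3), the two sides multiplied by $d(d-1)$ are then $bp^d(u^d-du+d-1)$ and $bp^d(d-1)(1-u)$. The second exceeds the first by $bp^d(u-u^d)\ge0$. ∎

**Theorem 5.1.** *Consider MS-CGARCH models satisfying (A1) and (A2), with any number of regimes.*

*(i) If $0\le d\le1$ and $\rho<1$, then $R_d=1$.*

*(ii) If $1<d\le2$ and $\rho\le1$, then $R_d\le1+(d-1)\rho^d$.*

*(iii) Let $d>1$. Suppose either that $0<\varrho\le1$ and $1\le r<1+(d-1)\varrho^d$, or that $\varrho>1$ and $r\ge1$ is arbitrary. Then there is a two-regime model with $\rho\le\varrho$ in which every constant forecast $g\ge0$ satisfies*

$$
P\big(\Lambda_n(V)\ge r\Lambda_n(g)\big)\to1 .
$$

*Consequently, for $1<d\le2$, the supremum of $R_d$ over models with $\rho\le\varrho$ is $1+(d-1)\varrho^d$ if $0<\varrho\le1$, and is infinite if $\varrho>1$.*

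**Proof.** Proposition 5.1 gives (i), and also (ii) when $d\le\kappa$.

*Proof of (ii) for $d>\kappa$.* Put $r_0=1+(d-1)\rho^d$. Given $r>r_0$ and $A$, we construct a scenario that violates (4.1). Theorem 4.1 then gives the result.

*Step 1: a function of the state.* Given $\xi=(h,\pi)$, run the scale-free model $x_t=\varepsilon_t^2h_{t,Z_t}$, $h_{t+1}=\mathbf A_th_t$, with $h_1=h$ and $Z_1$ distributed as $\pi$. In this model $\Theta$ is the exact filter, and $x_1$ has the law $\lambda_\xi$ of $\varepsilon_1^2h_{Z_1}$, with mean $v$. Let $U(\xi)=Ef_1(h_2,Z_1)$, where $f_1$ is the eigenfunction from Lemma 3.1. Then $U\asymp|h|\asymp v$, and

$$
\int U(\Theta(\xi,x))\,\lambda_\xi(dx)=Ef_1(h_3,Z_2)=\rho\,U(\xi).\tag{5.1}
$$

*Step 2: reduction to two points.* As in Skorokhod's embedding, $\lambda_\xi$ is a mixture of two-point laws with mean $v$. The pair $x_-<v<x_+$ has the mixing law

$$
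\frac{(x_+-x_-)\,\lambda_\xi(dx_-)\,\lambda_\xi(dx_+)}{\int(x-v)_+\,\lambda_\xi(dx)} .
$$

Call a pair *wide* if $x_-\le v/2$ and $2v\le x_+\le3v$. The denominator is at most $v$. The regime with the largest variance has weight at least $p_*$, and $1\le|h|/v\le1/p_*$. So wide pairs have probability at least some $c_1\in(0,1)$, uniformly in $\xi$.

Fix $\delta\in(0,1)$. By (5.1), there is a pair under whose two-point law the mean of $U(\Theta(\xi,x))$ is at most

$$
\rho\,U(\xi)\big(1-c_1\delta+\delta\,1\{\text{wide}\}\big).\tag{5.2}
$$

Label its points $z_0,z_1$ so that $U_i=U(\Theta(\xi,z_i))$ satisfy $U_0\le U_1$. Let $p$ be the weight of $z_1$.

*Step 3: changing the weights.* Give $z_1$ the new weight $q=\min\{p,(p/\rho)^d\}$. Since $\rho\le1$, we have $p^d\le q\le p$. Let $E_q$ denote expectation under the new law, and let $\mu$ be its mean. Either $\mu=v$ or $p^d/q=\rho^d$. So (2.4) and Lemma 5.1 give

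$$
E_qL(x,v)\le r_0\,E_qL(x,\mu).\tag{5.3}
$$

By convexity, $(y+(1-p)U_0)^d-y^d$ is nondecreasing in $y\ge0$. Comparing $y=pU_0$ with $y=pU_1$ gives

$$
(1-p^d)U_0^d+p^dU_1^d\le\big((1-p)U_0+pU_1\big)^d .
$$

The left side is at least $\rho^d\{(1-q)U_0^d+qU_1^d\}$. By (5.2), therefore,

$$
E_qU(\Theta(\xi,x))^d\le\big(1-c_1\delta+4\delta\,1\{\text{wide}\}\big)U(\xi)^d .
$$

For a wide pair, $1/5\le p\le4/5$ and $1/25\le q\le4/5$, so that $E_qL(x,\mu)\ge cU(\xi)^d$. In all cases, then,

$$
E_qU(\Theta(\xi,x))^d\le(1-c_1\delta)U(\xi)^d+C\delta\,E_qL(x,\mu),\tag{5.4}
$$

with $C$ independent of $\delta$ and $\xi$.

*Step 4: the scenario.* Start from $\xi^*$ with the law on $\{v_1/2,M\}$ that has mean $v_1$. At steps $2,\dots,N$ use the law of Step 3 at the current state. Put $\Sigma=E\sum_{t\le N}L(x_t,\mu_t)$. The first step alone gives $\Sigma\ge cM^{d-1}$ for large $M$. By (5.3) and (5.4),

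$$
E\sum_{t\le N}L(x_t,v_t)\le r_0\Sigma,\qquad E|h_{N+1}|^d\le C(1-c_1\delta)^{N-1}EU(\xi_2)^d+C\delta\Sigma .
$$

Choose $\delta$ with $AC\delta\le(r-r_0)/2$. Then choose $M$ so that $(r-r_0)\Sigma/2>2A$ for every $N$. Finally choose $N$ so that $C(1-c_1\delta)^{N-1}EU(\xi_2)^d\le1$. This scenario violates (4.1), and (ii) is proved.

*Proof of (iii).* By Lemma 3.2, it is enough to find a model with $\rho\le\varrho$ and $\kappa<d$, and a number $r'>r$, such that

$$
r'\sum_{t\le n}L(x_t,0)\le\sum_{t\le n}L(x_t,v_t)+Cv_{n+1}^d\tag{5.5}
$$

for all positive inputs applied to $\xi^*$. The intercepts, the slopes and the second components can be chosen freely subject to (A1).

*The case $\varrho\le1$.* Take $0<a<\varrho$, $M>1$, $0<\alpha_1\le1$ and a small $\delta>0$. Set

$$
\beta_1=\beta_2=0,\qquad\alpha_2=1/\delta,\qquad p_{12}=M\delta,\qquad p_{22}=a\delta .
$$

By (2.2), $\rho$ is at most the spectral radius of $\begin{pmatrix}\alpha_1&M\\ \alpha_1&a\end{pmatrix}$. Given $a$ and $M$, fix $\alpha_1$ so small that this is below $\varrho$. By (2.1), $\rho(d)\ge a\delta^{1-d}$, so $\kappa<d$ for small $\delta$.

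With $x_0=1$ we have $h_t=\alpha x_{t-1}$ and $a\delta\le\pi_{t,2}\le M\delta$. Hence

$$
a\,x_{t-1}\le v_t\le(M+1)x_{t-1}.
$$

Suppose that $x_t\le Mv_t$. Then $\ell_2/\ell_1\le\sqrt{\alpha_1\delta}\,\exp\{M(M+1)/(2\alpha_1)\}$. For small $\delta$, regime 1 has posterior probability at least $1/2$, and so $v_{t+1}\ge Mx_t/2$. This gives

$$
x_tv_t^{d-1}\le(2/M)(v_t^d+v_{t+1}^d).
$$

If instead $x_t>Mv_t$, then $x_tv_t^{d-1}\le M^{1-d}a^{-d}v_{t+1}^d$. With $\zeta=4/M+M^{1-d}a^{-d}$ we obtain

$$
\sum_{t\le n}x_tv_t^{d-1}\le\zeta\sum_{t\le n+1}v_t^d,\qquad\sum_{t\le n+1}v_t^d\ge a^d\sum_{t\le n}x_t^d .
$$

Take $M$ so large that $d\zeta<d-1$. By (2.3), inequality (5.5) holds with $r'=1+(d-1-d\zeta)a^d$. This exceeds $r$ when $a$ is close to $\varrho$ and $M$ is large.

*The case $\varrho>1$.* Take independent regimes with probabilities $\delta$ and $1-\delta$. Set $\beta_1=\beta_2=\beta<1$ and $\alpha_2=\delta$, and define $\alpha_1$ by $\delta\alpha_1+(1-\delta)\alpha_2=\varrho-\beta$. By (2.2), $\rho=\varrho$, and for small $\delta$,

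$$
\rho(1/2)\le\sqrt\beta+\sqrt{\delta\varrho}+\sqrt\delta<1 .
$$

So (A2) holds and $\kappa<1$. Now $v_{t+1}=\beta v_t+(\varrho-\beta)x_t$, which gives $v_{t+1}^d\ge\beta^dv_t^d+(\varrho-1)^dx_t^d$. Summing,

$$
(\varrho-1)^d\sum_{t\le n}x_t^d\le(1-\beta^d)\sum_{t\le n}v_t^d+v_{n+1}^d .
$$

By Young's inequality, $d(d-1)L(x,v)\ge c_dv^d-C_dx^d$, with constants depending only on $d$. Thus (5.5) holds with $r'=c_d(\varrho-1)^d/(1-\beta^d)-C_d$. This tends to infinity as $\beta\uparrow1$. ∎

**Remark 5.1.** For squared error, the first example has a simple explanation. The largest value $X$ of an episode is almost unforeseen, and costs both forecasts about $X^2$. The true forecast then correctly allows for a rare further jump, and announces about $aX$. Since $X$ is the largest value, that jump does not occur. The true forecast pays about $a^2X^2$ more than the constant one.

## 6 Applications

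We call the regimes *independent* if $p_{ij}=p_j$ for all $i,j$. This includes $K=1$.

**Proposition 6.1.** *Suppose that the regimes are independent and $\rho<1$, or that $\alpha_j+\beta_j<1$ for every $j$. Then $R_d=1$ for all $d\ge0$.*

**Proof.** In the second case $\rho\le\max_j(\alpha_j+\beta_j)<1$. By Proposition 5.1 we may assume $d>\kappa>1$. Begin a scenario with the law on $\{v_1/2,M\}$ of mean $v_1$, and continue with $x_t=v_t$. The two expected losses in (4.1) are equal, and at least $cM^{d-1}$.

Moreover $h_t\to0$. In the first case $h_{t+1}=(\mathbf B+\alpha p')h_t$ for $t\ge2$, where $p=(p_j)$, and this matrix has spectral radius $\rho$. In the second case $|h_{t+1}|\le\max_j(\alpha_j+\beta_j)|h_t|$. So no $r>1$ is feasible. ∎

This covers the simulated, DJIA and S&P 500 MS-CGARCH models of [3]. For them, (2.1) gives $\rho(2)\ge1.64$, $1.13$ and $1.06$ respectively. All three thus have $\kappa<2$, which is the heavy-tailed range for squared error. They also satisfy $\alpha_j+\beta_j<1$. Hence no rival improves on their true forecasts by a fixed percentage with probability tending to one.

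With independent regimes, the factor can also be computed beyond the stability boundary. The rival is obtained by the classical device of inverting an autoregressive root [10].

**Proposition 6.2.** *Suppose that the regimes are independent, $\rho\ge1$, and $\rho\beta_j<1$ for all $j$. Then $R_2=\rho^2$.*

**Proof.** Here $\kappa\le1$, so Theorem 4.1 applies. The Perron root $\rho$ of $\mathbf B+\alpha p'$ satisfies $\sum_jp_j\alpha_j/(\rho-\beta_j)=1$. Put $u_t=\sum_jp_jh_{t,j}/(\rho-\beta_j)\asymp|h_t|$. Then $x_t-v_t=u_{t+1}-\rho u_t$. With $g_t=v_t-(\rho-1/\rho)u_t$,

$$
(x_t-v_t)^2-\rho^2(x_t-g_t)^2=(\rho^2-1)(u_t^2-u_{t+1}^2).
$$

Summing and using (2.4) shows that $\rho^2$ is feasible.

Conversely, let $\max_j\beta_j<m<1$ and $\mu_t=v_t-(\rho-m)u_t$. Then $\mu_t\ge c_0u_t$, where $c_0=m-\max_j\beta_j$. Take $x_t=\mu_t+\chi_tu_t$. Here the $\chi_t>-c_0$ are iid and two-valued, with mean zero and variance $1-m^2$. Then $u_{t+1}=(m+\chi_t)u_t$, so $Eu_t^2$ is constant. Letting the length of the scenario grow in (4.1) gives

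$$
R_2\le1+\frac{(\rho-m)^2}{1-m^2}.
$$

Take $m=1/\rho$ if $\rho>1$, and let $m\uparrow1$ if $\rho=1$. ∎

The extremal stable models of Theorem 5.1 have a short-lived turbulent regime. The true forecast can also lose when both regimes are persistent, and then a fixed multiple of it can serve as the rival.

**Proposition 6.3.** *Let $K=2$, $\beta_1=\beta_2=\beta<1$ and $p_{11}=p$, where*

$$
p(\alpha_1+\beta)<1<k:=4p\alpha_1\beta .
$$

*Fix $\theta\in(1/k,1)$. If $p_{21}$ is small enough, and then $\iota=\alpha_2/\alpha_1$ is small enough, the model is stable and, for squared error, $P(\Lambda_n(V)\ge r\Lambda_n(\theta V))\to1$ for some $r>1$.*

**Proof.** By (2.2), $\rho\to\max\{p(\alpha_1+\beta),\beta\}<1$ as $p_{21},\iota\to0$. Fix such a small $p_{21}\le p$. By (2.1), $\rho(2)\ge k>1$, so $\kappa<2$.

Starting from $\xi^*$, we have $h_{t,2}=\iota h_{t,1}$ and $p_{21}h_{t,1}\le v_t\le(p+\iota)h_{t,1}$. Fix $\delta\in(0,1)$. If $x_t<\delta h_{t,1}$, then $v_tx_t\le\delta v_t^2/p_{21}$. Otherwise $\ell_2/\ell_1\le\iota^{-1/2}e^{-\delta(1/\iota-1)/2}$. For small $\iota$, regime 1 then has posterior probability at least $1-\delta$, and

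$$
v_{t+1}^2\ge(1-\delta)^2p^2(\beta h_{t,1}+\alpha_1x_t)^2\ge\frac{(1-\delta)^2pk}{p+\iota}\,v_tx_t .
$$

Choosing $\delta$ and then $\iota$ small gives $\sum_{t\le n}v_tx_t\le\theta\sum_{t\le n+1}v_t^2$. Therefore

$$
\sum_{t\le n}\{(x_t-v_t)^2-(x_t-\theta v_t)^2\}\ge(1-\theta)^2\sum_{t\le n+1}v_t^2-v_{n+1}^2 .
$$

Since $v_{t+1}\ge p_{21}\alpha_1x_t$, we also have $\sum_{t\le n}(x_t-v_t)^2\le C\sum_{t\le n+1}v_t^2$. Lemma 3.2 completes the proof. ∎

For example, $p=0.9$, $\alpha_1=0.5$ and $\beta=0.6$ satisfy the hypothesis.

## 7 Conclusion

Under (A1) and (A2), the spectral radius used to study the stability of the MS-CGARCH model also determines how badly its true forecast can lose. When $\rho\le1$, no rival can secure, with probability tending to one, a ratio of root mean squared errors smaller than $(1+\rho^2)^{-1/2}$ by a fixed amount. Constant forecasts approach this bound in two-regime models. Over models with $\rho\le\varrho$, for any $\varrho>1$, the ratio can be arbitrarily small. Among the homogeneous robust losses of degree $d\ge0$, exactly those with $d\le1$ have loss factor one in every stable model.

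The upper bound concerns factors attained with probability tending to one. It does not exclude larger ratios in individual samples. For $d>2$, Theorem 4.1 (when $d>\kappa$) and Theorem 5.1(iii) still apply, but the proof of Lemma 5.1 does not, and we have not determined the sharp bound. Innovations with power tails and transition matrices with zero entries also remain to be treated.
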